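\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{algorithmbox}{\begin{mdframed}[nobreak=true]\begin{algorithm}}{\end{algorithm}\end{mdframed}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\unit}{unit}
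\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}

\title{Simple algorithm for overcomplete order-3 tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a random third-order tensor over $\R^d$ of rank up to $d^{3/2}/\log^{12}d$ can be decomposed quickly. The algorithm performs $O(\log^3 d)$ products of $d^2\times d^2$ matrices, and so runs in time $\tilde O(d^{2\omega})\le O(d^{4.75})$.

This implies the main theorem of [Ding, d'Orsi, Liu, Steurer, Tiegel 2022], with the same accuracy and a smaller running time. Their bound was $O(d^{6.05})$.

There are two simplifications. We split the coordinates into three blocks, after which the noise is a sum of independent matrices. We then round by splitting one random vector according to the signs of the eigenvalues of $O(\log d)$ matrices. This needs only a Frobenius-norm bound on the errors in those matrices.
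\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In order-3 tensor decomposition we observe
\[
\mathbf T=\sum_{i\in[n]}a_i^{\otimes3}\in(\R^d)^{\otimes 3}
\]
and want to find the components $a_i$. The problem is NP-hard in the worst case \cite{HL13}. Jennrich's algorithm \cite{Har70} solves it for linearly independent components, which leaves out the overcomplete case $n>d$.

For random unit vectors, sum-of-squares algorithms handle $n\le d^{3/2}/\polylog d$, first in quasi-polynomial time \cite{GM15} and then in polynomial time \cite{MSS16}. Low-degree lower bounds suggest that this rank is the limit for polynomial time \cite{Wei23}. For Rademacher components, subexponential time goes further \cite{JMX26}. Among faster methods, tensor power iteration works at this rank if it is started near a component \cite{AGJ15}, and the spectral algorithm of \cite{HSSS16} reaches rank $d^{4/3}/\polylog d$ without such a start.

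Ding, d'Orsi, Liu, Steurer and Tiegel \cite[Theorem 1.1]{DDLST22} gave a spectral algorithm for the whole range $n\le d^{3/2}/\polylog d$. With high probability it finds every component to within $\tilde O(\sqrt n/d)$, in time
\begin{equation}\label{eq:old}
\tilde O\Big(d^{\,2\omega\left(1+\frac{\log n}{2\log d}\right)}\Big).
\end{equation}
Here $N^{\omega(k)}$ denotes the cost of multiplying an $N^k\times N$ matrix by an $N\times N$ matrix, and we write $\omega=\omega(1)$. We know of no other proof of their theorem. This paper gives a simpler proof of the following stronger statement.

\begin{theorem}[Decomposition in matrix multiplication time]\label{thm:main}
Let $n\le d^{3/2}/\log^{12}d$, and let $a_1,\dots,a_n$ be independent and uniform on the unit sphere of $\R^d$. There is a randomized algorithm that, on input $\mathbf T=\sum_i a_i^{\otimes3}$, with probability $1-O(d^{-1/2})$ outputs unit vectors $\hat a_1,\dots,\hat a_n$ such that, after reordering,
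\[
\norm{\hat a_i-a_i}\le O\Big(\frac{\sqrt n\,\log^3d}{d}\Big)\qquad\text{for all }i\in[n].
\]
It runs in time $O(d^{2\omega}\log^3d)$.
\end{theorem}

Since $\omega(k)$ is nondecreasing, this time is within \eqref{eq:old} for every $n$, whatever the true exponents are. With the bounds available in 2022, \eqref{eq:old} is $O(d^{6.05})$ at the largest rank, while $\omega<2.373$ \cite{LG14} gives $O(d^{4.75})$ here.\footnote{The bound $\omega\le9/4$ announced in \cite{Ope26} would give $d^{4.5+o(1)}$. As in \cite{DDLST22}, we count operations on real numbers, including square roots and Gaussian samples, and do not track bit complexity.}

The proof in \cite{DDLST22} bounds a sixth-order tensor network by decoupling and a case analysis. It then moves the components to isotropic position, truncates two rectangular flattenings, and analyzes a rare event for a random contraction. Each step also needs a fast implementation on implicit low-rank representations. We keep that paper's outer loop (round, boost, peel), but need none of these steps. We also import no lemma about tensors. Besides elementary linear algebra and probability, we use only the three textbook inequalities stated in Appendix~\ref{app:conc}.

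\section{Preliminaries}\label{sec:prelim}

\paragraph{Organization.}
Section~\ref{sec:tech} explains the ideas and their sources. Section~\ref{sec:alg} states the algorithm and the guarantees of its steps. These are proved in Sections~\ref{sec:lift}, \ref{sec:round} and~\ref{sec:full}, and Section~\ref{sec:time} counts operations. The randomness of the components is used only in Appendix~\ref{app:conc}.

\paragraph{Notation for matrices.}
We write $\norm\cdot$ for the Euclidean and operator norms and $\normf\cdot$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product, and norms of linear maps on such spaces refer to it. We put $\unit(v)=v/\norm v$, with an arbitrary unit vector as the value at $0$. Vectors in $\R^{d_1}\otimes\R^{d_2}$ are identified with $d_1\times d_2$ matrices through $x\otimes y\leftrightarrow xy^\top$. The \emph{partial transpose} of a matrix acting on $\R^{d_1}\otimes\R^{d_2}$ is defined by $(P\otimes Q)^\Gamma=P\otimes Q^\top$ and linearity. It is a self-adjoint isometry and preserves symmetric matrices.

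\paragraph{Notation for the components.}
Split $[d]$ into three blocks whose sizes $d_1,d_2,d_3$ differ by at most one. For $a\in\R^d$ write $\sqrt3\,a=(x,y,z)$ in blocks and put $b(a)=x\otimes y$. In particular,
\[
\sqrt3\,a_i=(x_i,y_i,z_i),\qquad b_i=x_i\otimes y_i .
\]
The matrices $A,X,Y,B$ have columns $a_i,x_i,y_i,b_i$, and $B_I$ consists of the columns of $B$ in $I\subseteq[n]$. Up to constant factors, the following matrices are subarrays of $\mathbf T$:
\[
F=\sum_i a_ib_i^\top=AB^\top,\qquad R_p=\sum_i z_i(p)\,x_ix_i^\top,\qquad S_p=\sum_i z_i(p)\,y_iy_i^\top\qquad(p\in[d_3]).
\]
Hence we can also compute the symmetric matrix
\[
M_0=\sum_{p\in[d_3]}R_p\otimes S_p=\sum_{i,j}\ip{z_i,z_j}\;x_ix_i^\top\otimes y_jy_j^\top .
\]

\paragraph{Parameters and asymptotic bounds.}
Throughout, $d$ is large and $1\le n\le d^{3/2}/\log^{12}d$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log d$. An event holds \emph{with overwhelming probability} (w.ov.p.) if its failure probability decays faster than every power of $d$. We fix
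\[
m=\lfloor2\log_2d\rfloor,\quad \e=m^{-6},\quad \tau=\frac1{\log m},\quad \mu=\frac m{\sqrt d},\quad \kappa=\frac{\sqrt d}{m^{12}},\quad \delta=\frac{m^3\sqrt n}{d}.
\]
Then $\kappa\ge1$ and
\begin{equation}\label{eq:par}
d^2/2<2^m\le d^2,\qquad n/d=O(\kappa),\qquad \mu\kappa=m^{-11},\qquad \delta\sqrt\kappa=O(m^{-9}).
\end{equation}

\section{Techniques}\label{sec:tech}

This section is informal, and the proofs do not depend on it.

\paragraph{From order three to order four.}
The vectors $b_i$ are nearly orthonormal, and $M_0$ is close to $\sum_ib_ib_i^\top$ in operator norm. The matrix $M_0$ is a block version of one analyzed by Ge and Ma \cite{GM15} and discussed in \cite{DDLST22}. The blocks help in two ways. First, $b_i$ has mean zero, unlike $a_i^{\otimes2}$, so no change to isotropic position is needed. Second, the summands $R_p\otimes S_p$ are independent once we condition on everything except the signs in the third block.

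\paragraph{Lifting by partial transposition.}
The matrices $b_ib_i^\top$ are fixed by $\Gamma$ and nearly fixed by $Z\mapsto M_0ZM_0$. We show by Cauchy--Schwarz that alternating these two maps nearly annihilates everything orthogonal to them. Starting from a Gaussian matrix, the alternation therefore produces
\[
Z=\sum_i\gamma_i\,b_ib_i^\top+N,\qquad \normf N\le\sqrt n/\polylog d,
\]
with independent Gaussians $\gamma_i$.

Identifying the span of the $b_ib_i^\top$ by this symmetry is the idea of the FOOBI algorithm \cite{DL06,DCC07}. FOOBI was analyzed under inverse-polynomial noise in \cite{BCPV19}, and it inspired the robust lifting to order six in \cite{HSS19}. Using low rank to turn an operator-norm error into a Frobenius-norm error follows \cite{SS17,HSS19,DDLST22}.

\paragraph{Rounding by signs.}
The top eigenvector of $Z$ may be useless, since $\norm N$ may be large. The rounding schemes of \cite{SS17,HSS19,DDLST22} deal with this by truncating flattenings and waiting for one $\gamma_i$ to be unusually large.

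We use the bulk of the spectrum instead. Most $b_i$ are approximate eigenvectors of $Z$, so most lie almost entirely in its positive or its negative eigenspace. With $m$ independent copies of $Z$, each such $b_i$ receives a string of $m$ signs, and these strings are mostly distinct. We split a random combination of the $b_i$ in two using the first copy, split both halves using the second, and so on. Most components end up alone in a piece. Splitting never increases the total squared norm, \emph{however large $N$ is}, and these components account for nearly all of it. So little is left for noise.

Diagonalizing almost commuting matrices one after another is a known idea \cite{Gle10,Sut23}, as is spectral bisection by the matrix sign function (see \cite{BGKS20}). We compute signs by the Newton--Schulz iteration \cite[Chapter 5]{Hig08}.

\paragraph{Recovering all components.}
Following \cite{DDLST22}, we improve the estimates by tensor power iteration, subtract them, and repeat. Our analysis of the iteration follows \cite{AGJ15}. We subtract at order four rather than six, and there accuracy $\delta$ for each component is not enough, because the errors might align. The iteration itself rules this out: it also contracts the operator norm of the matrix of all the errors.

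\section{Simple algorithm for third-order overcomplete tensor decomposition}\label{sec:alg}

Let $\psi$ be the $m$-fold composition of $\phi(t)=(3t-t^3)/2$. It approximates the sign function on $[-1,1]$.

\begin{algorithmbox}[Decomposition by sign splitting]\label{alg:main}
\mbox{}\\
\textbf{Input:} The tensor $\mathbf T$.\qquad \textbf{Output:} A set $\cA$ of unit vectors in $\R^d$.

\medskip\noindent
Set $M=M_0$ and $\cA=\emptyset$. Repeat $m$ times, with fresh randomness:
\begin{enumerate}
\item \textbf{Lifting.} Define a linear map on symmetric matrices by
\[
\cL(Z)=M\,(MZM)^\Gamma M .
\]
For $s\in[m]$, draw a standard Gaussian element $G_s$ of the space of symmetric matrices and compute $Z_s=\cL^m(G_s)$.

\item \textbf{Rounding.} Draw standard Gaussian vectors $g\in\R^{d_1d_2}$ and $h\in\R^{d_2}$.
\begin{enumerate}[(a)]
\item Let $P_s^\pm=\frac12\big(\Id\pm\psi(Z_s/\normf{Z_s})\big)$, where $0/0=0$. Starting from the single column $W_0=M^mg$, compute
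\[
W_s=\big[\,P_s^+W_{s-1}\ \big|\ P_s^-W_{s-1}\,\big]\qquad(s=1,\dots,m).
\]
\item View each column of $W_m$ as a $d_1\times d_2$ matrix $U$. Let $x=\unit(Uh)$ and $y=\unit(U^\top x)$. \emph{Accept} the pair $(x,y)$ if $\norm{M(x\otimes y)-x\otimes y}\le\tau$.
\end{enumerate}

\item \textbf{Boosting.} For each accepted pair compute $w^{(2m)}$, where
\[
w^{(1)}=\unit\big(F(x\otimes y)\big),\qquad w^{(k+1)}=\unit\big(F\,b(w^{(k)})\big).
\]

\item \textbf{Peeling.} Among the boosted vectors, choose a maximal subset with pairwise distances at least $1$, and add it to $\cA$. Set $M=M_0-\sum_{a\in\cA}b(a)b(a)^\top$.
\end{enumerate}
\end{algorithmbox}

We need the following properties of the components. They are proved in Appendix~\ref{app:conc}.

\begin{lemma}[Properties of random components]\label{lem:reg}
With overwhelming probability:
\begin{enumerate}
\item[\textup{(P1)}] $|\ip{x_i,x_j}-\mathbf 1_{i=j}|\le\mu$ for all $i,j$, and the same holds for the $y_i$ and for the $z_i$.
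\item[\textup{(P2)}] $\norm A,\norm X,\norm Y=O(\sqrt\kappa)$, and $\sum_i|\ip{a_i,v}|^3=O(\norm v^3)$ for all $v\in\R^d$.
\item[\textup{(P3)}] $\norm{B^\top B-\Id}\le\e$ and $\norm{M_0-BB^\top}\le\e$.
\item[\textup{(P4)}] $\norm{\sum_{j\ne i}\ip{b_i,b_j}a_j}\le\delta$ for all $i$.
\end{enumerate}
\end{lemma}

From here to the end of Section~\ref{sec:full}, \emph{the components are fixed and satisfy (P1)--(P4)}.

\begin{definition}
A symmetric matrix $M$ \emph{represents} $I\subseteq[n]$ if $\norm{M-B_IB_I^\top}\le6\e$. A pair $(x,y)$ is a \emph{warm start} for $i$ if $x$ is within distance $\tau^{1/3}$ of $x_i$ or $-x_i$, and $y$ is within distance $\tau^{1/3}$ of $y_i$ or $-y_i$.
\end{definition}

\begin{theorem}[Correctness of lifting]\label{thm:lift}
Let $M$ represent $I$. There are orthonormal vectors $(v_i)_{i\in I}$ with $\norm{v_i-b_i}\le\e$ such that the orthogonal projections
\[
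\Pi=\sum_{i\in I}v_iv_i^\top,\qquad \cD(Z)=\sum_{i\in I}(v_i^\top Zv_i)\,v_iv_i^\top
\]
satisfy $\norm{M-\Pi}=O(\e)$ and $\norm{\cL-\cD}=O(\e)$.
\end{theorem}

\begin{theorem}[Correctness of rounding]\label{thm:round}
Let $M$ represent $I$. Every accepted pair is a warm start for some $i\in I$. The expected number of $i\in I$ for which no warm start is accepted is at most $|I|/2$.
\end{theorem}

\begin{theorem}[Correctness of boosting and peeling]\label{thm:peel}
Let $J\subseteq[n]$. For each $i\in J$, let $\hat a_i$ be the result of boosting an arbitrary warm start for $i$. Then $\norm{\hat a_i-a_i}=O(\delta)$, and $M_0-\sum_{i\in J}b(\hat a_i)b(\hat a_i)^\top$ represents $[n]\setminus J$.
\end{theorem}

\section{Lifting via the partial transpose}\label{sec:lift}

\subsection{The lifted map is close to a projection}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
The case $I=\emptyset$ is immediate. Otherwise let the $v_i$ be the columns of $V=B_I(B_I^\top B_I)^{-1/2}$. They are orthonormal, and (P3) gives $\norm{V-B_I}\le\e$. Hence $\norm{M-\Pi}=O(\e)$.

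Take symmetric $Z,Z'$ of Frobenius norm one. The matrices $Q=V^\top ZV$ and $Q'=V^\top Z'V$ have Frobenius norm at most one, and $\ip{Z',\cD(Z)}=\sum_iQ_{ii}Q'_{ii}$. Up to $O(\e)$ in Frobenius norm, $MZM$ equals
\[
B_IQB_I^\top=\sum_{i,j}Q_{ij}\;x_ix_j^\top\otimes y_iy_j^\top,
\]
and likewise for $Z'$. So, up to $O(\e)$, the number $\ip{Z',\cL(Z)}=\ip{MZ'M,(MZM)^\Gamma}$ equals
\begin{equation}\label{eq:cycle}
\sum_{i,j,k,\ell}Q_{ij}Q'_{k\ell}\ip{x_i,x_k}\ip{x_j,x_\ell}\ip{y_j,y_k}\ip{y_i,y_\ell}
=\sum_{i,k}\ip{x_i,x_k}\,\ip{U_iy_k,U'_ky_i},
\end{equation}
where $U_i=\sum_jQ_{ij}x_jy_j^\top$ and $U'_k=\sum_\ell Q'_{k\ell}x_\ell y_\ell^\top$. We have
\[
\sum_{i,k}\norm{U_iy_k}^2\le\norm Y^2\sum_i\normf{U_i}^2\le\norm Y^2\norm B^2\normf Q^2=O(\kappa),
\]
and the same bound for the $U'_k$. By (P1) and Cauchy--Schwarz, replacing $\ip{x_i,x_k}$ by $\mathbf 1_{i=k}$ changes \eqref{eq:cycle} by $O(\mu\kappa)=O(\e)$. What remains is $\sum_i\ip{U_iy_i,U'_iy_i}$. Now
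\[
\sum_i\norm{U_iy_i-Q_{ii}x_i}^2=\sum_i\Big\lVert\sum_jQ_{ij}\big(\ip{y_j,y_i}-\mathbf 1_{i=j}\big)x_j\Big\rVert^2\le\mu^2\norm X^2=O(\e^2),
\]
and likewise for the $U'_i$. By Cauchy--Schwarz again, \eqref{eq:cycle} equals
\[
\sum_iQ_{ii}Q'_{ii}\norm{x_i}^2+O(\e)=\ip{Z',\cD(Z)}+O(\e).\qedhere
\]
\end{proof}

\subsection{Powers are close in Frobenius norm}

Both $M$ and $\cL$ are self-adjoint, so the next lemma applies to each of them.

\begin{lemma}\label{lem:power}
Let $N$ be a self-adjoint operator on a Euclidean space of dimension at most $d^4$. Let $P$ be an orthogonal projection of rank $r\ge1$ with $\norm{N-P}=O(\e)$. Then $\norm{N^m-P}=O(m\e)$ and $\normf{N^m-P}=O(m\e\sqrt r)$.
\end{lemma}

\begin{proof}
The first bound follows by telescoping $N^m-P^m$. By Weyl's inequality, all but $r$ eigenvalues of $N$ are $O(\e)$ in absolute value. So $N^m=N'+N''$, where $N'$ has rank at most $r$ and $\normf{N''}\le d^2\,O(\e)^m\le\e$. Finally, $\normf{N'-P}\le\sqrt{2r}\,\norm{N'-P}=O(m\e\sqrt r)$.
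\end{proof}

\section{Recovering a constant fraction of the components by sign splitting}\label{sec:round}

In this section $M$ represents $I$, we write $r=|I|$, and $v_i,\Pi,\cD$ are as in Theorem~\ref{thm:lift}. The columns of $W_m$ are the vectors $K_\sigma g$, where
\[
K_\sigma=P_m^{\sigma_m}\cdots P_1^{\sigma_1}M^m,\qquad\sigma\in\{+,-\}^m .
\]
The numbers $\gamma_{si}=v_i^\top G_sv_i$ are independent standard Gaussians, because the matrices $v_iv_i^\top$ are orthonormal. Let $\sigma(i)=(\sign\gamma_{si})_{s\in[m]}$.

\subsection{Sign strings isolate components}

The polynomial $\phi$ is odd, maps $[0,1]$ to itself, and satisfies $1-\phi(t)^2=(1-t^2)^2(1-t^2/4)$. Hence, for $0<|t|\le1$,
\begin{equation}\label{eq:sign}
|\psi(t)-\sign t|\le1-\psi(t)^2\le(1-t^2)^{2^m}\le e^{-d^2t^2/2}.
\end{equation}
Since $|\psi|\le1$ on $[-1,1]$, for every value of $Z_s$ we also have
\begin{equation}\label{eq:contract}
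0\preceq P_s^\pm\preceq\Id,\qquad (P_s^+)^2+(P_s^-)^2\preceq\Id .
\end{equation}

\begin{lemma}[Isolation]\label{lem:isolate}
Let $r\ge1$. The expected number of $i\in I$ with $\normf{K_{\sigma(i)}-v_iv_i^\top}>m^{-1/4}$ is $O(r/\sqrt m)$.
\end{lemma}

\begin{proof}
Call $i\in I$ \emph{good} if no other index has the string $\sigma(i)$ and, for all $s\in[m]$,
\begin{equation}\label{eq:good}
|\gamma_{si}|\ge m^{-2},\qquad\norm{Z_sv_i-\gamma_{si}v_i}\le m^{-4},\qquad\normf{Z_s}^2\le d^{3/2}.
\end{equation}

\emph{Most indices are good.} Since $\cD(G_s)v_i=\gamma_{si}v_i$, Lemma~\ref{lem:power} gives
\[
\E\sum_{i\in I}\norm{Z_sv_i-\gamma_{si}v_i}^2\le\E\normf{(\cL^m-\cD)(G_s)}^2=\normf{\cL^m-\cD}^2=O(rm^{-10}).
\]
It also gives $\E\normf{Z_s}^2=\normf{\cL^m}^2=O(n)$. Take a union bound over the four conditions and over $s$, using Markov's inequality for the last two. The expected fraction of indices that are not good is at most
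\[
n2^{-m}+m\cdot O\big(m^{-2}+m^8m^{-10}+nd^{-3/2}\big)=O(1/m).
\]

\emph{A good vector follows its string.} Let $i$ be good and $\sigma=\sigma(i)$. Fix $s$ and write $v_i=v'+v''$, where $v'$ is the projection of $v_i$ onto the eigenspaces of $Z_s$ with eigenvalues within $m^{-2}/2$ of $\gamma_{si}$. By \eqref{eq:good}, $\norm{v''}\le2m^{-2}$. These eigenvalues have sign $\sigma_s$, and after division by $\normf{Z_s}$ their absolute values are at least $m^{-2}d^{-3/4}/2$. So \eqref{eq:sign} gives $\norm{P_s^{\sigma_s}v'-v'}\le m^{-2}$, and therefore $\norm{P_s^{\sigma_s}v_i-v_i}\le3m^{-2}$. As the $P_s^\pm$ are contractions,
\begin{equation}\label{eq:follow}
\norm{K_\sigma v_i-v_i}\le\norm{M^mv_i-v_i}+\sum_s\norm{P_s^{\sigma_s}v_i-v_i}=O(1/m).
\end{equation}

\emph{Little is left for noise.} Applying \eqref{eq:contract} $m$ times and then Lemma~\ref{lem:power},
\[
\sum_\sigma\normf{K_\sigma}^2\le\normf{M^m}^2\le r+O(r/m).
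\]
Good indices have distinct strings, so \eqref{eq:follow} yields
\[
\sum_{i\text{ good}}\normf{K_{\sigma(i)}-v_iv_i^\top}^2
=\sum_{i\text{ good}}\Big(\normf{K_{\sigma(i)}}^2-2v_i^\top K_{\sigma(i)}v_i+1\Big)
\le r-\#\{\text{good }i\}+O(r/m).
\]
The right side has expectation $O(r/m)$. So the expected number of terms on the left that exceed $m^{-1/2}$ is $O(r/\sqrt m)$.
\end{proof}

\subsection{Extracting and testing candidates}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Accepted pairs are warm starts.} Let $(x,y)$ be accepted, and put $u=x\otimes y$ and $Z=uu^\top$. Then $Z^\Gamma=Z$ and $\normf{MZM-Z}=O(\tau)$, so $\ip{Z,\cL(Z)}\ge1-O(\tau)$. By Theorem~\ref{thm:lift},
\[
\sum_{i\in I}\ip{u,v_i}^4=\ip{Z,\cD(Z)}\ge1-O(\tau).
\]
Since $\sum_i\ip{u,v_i}^2\le1$, some $i\in I$ has $\ip{u,v_i}^2\ge1-O(\tau)$. Then $|\ip{x,x_i}|\cdot|\ip{y,y_i}|\ge1-O(\tau)$, and each factor is at most $1+\mu$. So, up to signs, $x$ and $y$ are within $O(\sqrt\tau)\le\tau^{1/3}$ of $x_i$ and $y_i$.

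\emph{Most indices receive a warm start.} We may assume $r\ge1$. Suppose that $\normf{K-uv^\top}\le\theta=o(1)$ for unit vectors $u,v$, and let $g$ be a standard Gaussian vector. With probability $1-O(\theta^{1/3})$ we have $|\ip{v,g}|\ge\theta^{1/3}$ and, by Markov's inequality, $\norm{(K-uv^\top)g}\le\theta^{2/3}$. In that case $\unit(Kg)$ is within $O(\theta^{1/3})$ of $\pm u$.

Condition on $G_1,\dots,G_m$ and take any $i$ with $\normf{K_{\sigma(i)}-v_iv_i^\top}\le m^{-1/4}$. We use the observation above twice. With probability $1-o(1)$ over $g$, the column $K_{\sigma(i)}g$, normalized and viewed as a matrix, is within $O(m^{-1/12})$ of $\pm\unit(x_i)\unit(y_i)^\top$ in Frobenius norm. Then, with probability $1-o(1)$ over $h$, the vector $x$ is within $O(m^{-1/36})$ of $\pm x_i$, and consequently $y$ is within $O(m^{-1/36})$ of $\pm y_i$. This pair is a warm start for $i$. It is accepted, because $\norm{Mb_i-b_i}=O(\e)$ and $m^{-1/36}=o(\tau)$. Together with Lemma~\ref{lem:isolate}, this shows that the expected fraction of indices missed is $o(1)$.
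\end{proof}

\section{Full recovery}\label{sec:full}

\subsection{Boosting by tensor power iteration}

\begin{lemma}\label{lem:boost}
If $(x,y)$ is a warm start for $i$, then $\norm{w^{(k)}-a_i}=O(\delta)$ and $\norm{F\,b(w^{(k)})}\ge1/2$ for all $k\ge m$.
\end{lemma}

\begin{proof}
Negating $x$ or $y$ negates $w^{(1)}$ and changes no later iterate, since $b(-w)=b(w)$. So we may assume that $x=x_i+\xi$ and $y=y_i+\zeta$ with $\norm\xi,\norm\zeta\le\eta\le\tau^{1/3}$. In the sum $F(x\otimes y)=\sum_j\ip{x_j,x}\ip{y_j,y}a_j$, the term $j=i$ is $(1+o(1))a_i$. The other terms add up to
\[
\sum_{j\ne i}\ip{b_j,b_i}a_j
+\sum_{j\ne i}\big(\ip{x_j,x_i}\ip{y_j,\zeta}+\ip{x_j,\xi}\ip{y_j,y_i}\big)a_j
+\sum_{j\ne i}\ip{x_j,\xi}\ip{y_j,\zeta}a_j .
\]
The first sum has norm at most $\delta$ by (P4). The second has norm at most $\norm A\,\mu\,(\norm X+\norm Y)\,\eta=O(\mu\kappa\eta)$. The third has norm $O(\eta^2)$: pair it with a unit vector and apply H\"older's inequality and (P2), noting that $\ip{x_j,\xi}=\sqrt3\ip{a_j,(\xi,0,0)}$ and similarly for $\zeta$.

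Thus $\norm{F(x\otimes y)}\ge1/2$, and the next iterate is within $O(\delta+\mu\kappa\eta+\eta^2)$ of $a_i$. We may therefore repeat the argument with $\eta$ replaced by $O(\delta)+\eta/2$. After $k\ge m$ steps the error is $O(\delta+2^{-m})=O(\delta)$.
\end{proof}

\subsection{Subtracting the recovered components}

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
Lemma~\ref{lem:boost} gives the accuracy. For $i\in J$, let $w_i^{(k)}$ be the iterates leading to $\hat a_i=w_i^{(2m)}$. Let $A_k$ and $B_k$ have columns $w_i^{(k)}$ and $b(w_i^{(k)})$, and put $\beta_k=\norm{B_k-B_J}$.

Fix $k\ge m$. By Lemma~\ref{lem:boost}, $A_{k+1}$ equals $AB^\top B_k$ times a diagonal matrix of norm at most $2$. So
\[
\norm{A_{k+1}}=O(\sqrt\kappa)\,(1+\beta_k).
\]
Let $\hat X,\hat Y$ be the first two row blocks of $\sqrt3A_{k+1}$, and let $X_J,Y_J$ consist of the columns of $X,Y$ in $J$. For a unit vector $c\in\R^J$, the vector $(B_{k+1}-B_J)c$, viewed as a matrix, is
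\[
\hat X\diag(c)\,(\hat Y-Y_J)^\top+(\hat X-X_J)\diag(c)\,Y_J^\top .
\]
The columns of $\hat X-X_J$ and $\hat Y-Y_J$ have norm $O(\delta)$, so the products of these matrices with $\diag(c)$ have Frobenius norm $O(\delta)$. With \eqref{eq:par}, this gives
\[
\beta_{k+1}\le O(\delta)\big(\norm{A_{k+1}}+\norm Y\big)\le O(\delta\sqrt\kappa)(1+\beta_k)\le\e(1+\beta_k).
\]
Since $\beta_m=O(\delta\sqrt n)\le d$, we get $\beta_{2m}\le\e/(1-\e)+\e^md\le2\e$. For $I=[n]\setminus J$, (P3) now yields
\[
\norm{M_0-B_{2m}B_{2m}^\top-B_IB_I^\top}\le\e+\beta_{2m}\big(2\norm B+\beta_{2m}\big)\le6\e.\qedhere
\]
\end{proof}

\subsection{Combining the steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}, correctness]
We maintain the following invariant. There is a set $J\subseteq[n]$ such that $\cA=\{\hat a_i:i\in J\}$, where each $\hat a_i$ is a boosted warm start for $i$. Initially $J=\emptyset$.

Suppose that the invariant holds at the start of a round. By Theorem~\ref{thm:peel}, $M$ represents $I=[n]\setminus J$. By Theorem~\ref{thm:round}, each accepted pair is a warm start for some $i\in I$, and boosting brings it within $O(\delta)=o(1)$ of $a_i$. Distinct components are at distance $\sqrt2\pm o(1)$ by (P1). So Step~4 adds exactly one vector for each index that received a warm start. This preserves the invariant.

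By Theorem~\ref{thm:round}, each round at least halves $\E|I|$. After $m$ rounds, $I$ is nonempty with probability at most $n2^{-m}\le2/\sqrt d$. It remains to add the negligible failure probability of Lemma~\ref{lem:reg}.
\end{proof}

\section{Running time analysis}\label{sec:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}, running time]
Every matrix that we store has at most $d^2$ rows and columns. So a product costs $O(d^{2\omega})$, which also covers any $O(d^4)$ further operations. The entries of $M_0$ are those of a single product, of a $d_1^2\times d_3$ matrix by a $d_3\times d_2^2$ matrix.

Consider one round. One application of $\cL$ takes four products and a permutation of entries, and one application of $\phi$ takes two products. So all the $Z_s$, $P_s^\pm$ and $W_s$ take $O(m^2)$ products. There are $2^m\le d^2$ candidate pairs, and forming each costs $O(d^2)$. Treating the candidates as the columns of one matrix, the test takes one product, and so does each of the $2m$ boosting steps. In Step~4, one product gives all pairwise distances, a greedy choice costs $O(d^4)$, and one product updates $M$. The $m$ rounds therefore cost $O(m^3d^{2\omega})$.
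\end{proof}

\appendix

\section{Concentration bounds}\label{app:conc}

\subsection{Standard inequalities}

\begin{fact}[{Lipschitz concentration, \cite[Theorems 5.1.4 and 5.2.2]{Ver18}}]\label{fact:lip}
Let $g$ be a standard Gaussian vector in $\R^N$, or uniform on the sphere of radius $\sqrt N$. If $f$ is $1$-Lipschitz, then $\Pr(|f(g)-\E f(g)|\ge t)\le2e^{-ct^2}$ for an absolute constant $c>0$.
\end{fact}

\begin{fact}[{Chevet's inequality, \cite[Theorem 8.7.1]{Ver18}}]\label{fact:chevet}
Let $G\in\R^{n\times d}$, $g\in\R^n$ and $h\in\R^d$ have independent standard Gaussian entries. For subsets $\mathcal U\subseteq\R^n$ and $\mathcal V\subseteq\R^d$ of the Euclidean unit balls,
\[
\E\sup_{u\in\mathcal U,\,v\in\mathcal V}u^\top Gv\le O\Big(\E\sup_{u\in\mathcal U}\ip{g,u}+\E\sup_{v\in\mathcal V}\ip{h,v}\Big).
\]
\end{fact}

\begin{fact}[{Matrix Hoeffding, \cite[Theorem 1.3]{Tro12}}]\label{fact:hoeff}
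Let $H_k$ be independent symmetric $N\times N$ random matrices with $\E H_k=0$ and $H_k^2\preceq C_k$ for fixed matrices $C_k$. Then
\[
\Pr\Big(\Big\lVert\sum_kH_k\Big\rVert>t\,\Big\lVert\sum_kC_k\Big\rVert^{1/2}\Big)\le2Ne^{-t^2/8}.
\]
\end{fact}

We use Fact~\ref{fact:hoeff} with $t=m$ and $N\le d^2$. In particular, a sum of at most $d$ independent symmetric matrices, each of norm at most $\rho$, is w.ov.p.\ within $2m\sqrt d\,\rho$ of its mean.

\subsection{Proof of Lemma~\ref{lem:reg}}

\paragraph{(P1).}
Consider $\norm{x_i}^2-1$, and $\ip{x_i,x_j}$ for $j\ne i$ with $a_j$ fixed. Each is an $O(1)$-Lipschitz function of $a_i$ with mean $O(1/d)$. By Fact~\ref{fact:lip}, each is at most $\mu$ in absolute value w.ov.p. The same holds for the other two blocks. It also holds for every single coordinate of $\sqrt3\,a_i$, which we use below.

\paragraph{(P2).}
Realize the $a_i$ as the normalized rows of a standard Gaussian $n\times d$ matrix $G$. W.ov.p.\ all rows have norm at least $\sqrt d/2$. For $q\in\{2,3\}$, apply Fact~\ref{fact:chevet} with $\mathcal U$ the unit ball of the norm dual to $\ell_q$ and $\mathcal V$ the unit sphere. It shows that $\max_{\norm v=1}\norm{Gv}_q$ has mean $O(n^{1/q}+\sqrt d)$. This maximum is a $1$-Lipschitz function of $G$, so w.ov.p.
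\[
\max_{\norm v=1}\norm{A^\top v}_q=O\big(1+n^{1/q}/\sqrt d\big).
\]
This is $O(\sqrt\kappa)$ for $q=2$ and $O(1)$ for $q=3$. Finally, $X$ and $Y$ are submatrices of $\sqrt3A$.

\paragraph{(P3).}
Given the absolute values of all coordinates of all the $a_i$, their signs are independent and uniform. Twice we condition on everything except the signs in one block. Each time we may assume the bounds above on coordinates, on the lengths of $x_i,y_i,z_i$, and on the operator norms of the other blocks, since these do not depend on the free signs.

First leave the signs in the first block free. With $D_p=\diag(x_1(p),\dots,x_n(p))$, we have
\[
B^\top B=\sum_{p\in[d_1]}D_p\,Y^\top Y\,D_p .
\]
The summands are independent and have norm $O(\mu^2\kappa)$. The sum has mean $\diag(\norm{x_i}^2\norm{y_i}^2)$, which is within $O(\mu)$ of $\Id$. So w.ov.p.
\[
\norm{B^\top B-\Id}=O(\mu+m\sqrt d\,\mu^2\kappa)=O(m^{-9})\le\e .
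\]

Next leave the signs in the third block free. We may now also assume $\norm B\le2$. The matrices $N_p=R_p\otimes S_p$ are independent. Their sum $M_0$ has mean $\sum_i\norm{z_i}^2b_ib_i^\top$, which is within $O(\mu)$ of $BB^\top$. Since
\[
\sum_i\big(z_i(p)\,x_ix_i^\top\big)^2\preceq2\mu^2XX^\top,
\]
Fact~\ref{fact:hoeff} gives $\norm{R_p}=O(m\mu\sqrt\kappa)$ w.ov.p., and likewise for $S_p$. So w.ov.p.\ every $N_p$ has norm at most some fixed $\rho=O(m^2\mu^2\kappa)$. Replace $N_p$ by $0$ whenever its norm exceeds $\rho$. W.ov.p.\ this does not change the sum. It changes the mean of the sum by at most $1/d$, because $\norm{N_p}=O(n^2)$ always. Hence w.ov.p.
\[
\norm{M_0-BB^\top}=O(\mu+m\sqrt d\,\rho)=O(m^{-7})\le\e .
\]

\paragraph{(P4).}
Multiplying the $a_j$ by independent random signs preserves their distribution and does not change the $b_j$. So it suffices to bound a sum of the fixed vectors $u_j=\ip{b_i,b_j}a_j$, $j\ne i$, with random signs. By (P1) we may assume $\norm{u_j}\le\mu^2$. Fact~\ref{fact:hoeff}, applied to the matrices $\pm\left(\begin{smallmatrix}0&u_j\\u_j^\top&0\end{smallmatrix}\right)$, bounds the norm of the sum by $m\sqrt n\,\mu^2=\delta$ w.ov.p. A union bound over $i$ completes the proof. \qed

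\end{document}
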